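# Sharp Concentration Bounds for Single Parameter Estimation under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to absolute constants, the largest error probability that feedback can cause when one parameter of a linear system with Gaussian noise is estimated in closed loop. For a first order system observed over $n$ steps, the supremum over all control laws of the probability that the least squares error reaches $\rho$ has the order**

$$(1+\rho^2)^{-n/2}\,(1+n\rho^2)^{-\frac{1}{2(1+\rho^2)}}$$

**for all $n$ and $\rho$. The first factor is Rantzer's bound. The second is new, and no estimator can improve it. We prove the corresponding result in every state dimension, with constants independent of the dimension. We also reduce Rantzer's bound on the moment of order $2p$ by a factor exceeding $\sqrt{\pi p}$. Finally, a median estimate is shown to concentrate under any control law for symmetric noise with an unknown continuous distribution.**

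## I. INTRODUCTION

An adaptive controller estimates its plant from data that it has itself influenced. The consequences have been studied since the self-tuning regulator [3], first through asymptotic results such as [15] and more recently through finite time bounds. For example, [1] and [9] treat self-normalized martingales, while [17], [18] and [20] bound identification errors for linear systems. For scalar Gaussian autoregressions, explicit exponential inequalities were derived in [8] and [11] without control, and in [5] under adaptive tracking.

The closest earlier result is Theorem 4 of Rantzer [16]. It concerns the least squares estimate $\widehat a_n$ formed from $n$ transitions of the scalar system $x_{k+1}=ax_k+u_k+w_k$. For Gaussian noise and every control law, it gives

$$\mathbb P\big[|\widehat a_n-a|>\rho\big]\le 2(1+\rho^2)^{-n/2},\qquad \mathbb E(\widehat a_n-a)^{2p}\le\frac{2\,(2p)!!}{(n-2)(n-4)\cdots(n-2p)}. \tag{1}$$

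Remark 3 below explains how this differs from the printed statement. The exponential rate in (1) is better than that of [8], and we know of no stronger bound covering all control laws. For $\rho<1$, the large deviation principle of [7] shows that the exponential rate is optimal. It does not determine the order of the probability itself. Classical refinements, for sample means [4] and for Gaussian quadratic forms [6], suggest a missing factor $n^{-1/2}$.

The aim here is to find the missing factor. It turns out to be $n^{-1/(2(1+\rho^2))}$ for fixed $\rho$. Thus (1) can be improved by a power of $n$, but the classical power is false under feedback, because a controller can steer the estimate towards a prescribed wrong value. Nonclassical powers are known for martingales with controlled variance [2], [12]. In our problem the control shifts the mean, and the power can be computed explicitly.

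Section II collects three elementary inequalities. The upper bounds are proved in section III and the matching lower bound in section IV. Section V treats non-Gaussian noise.

## II. NOTATION AND PRELIMINARIES

We write $|x|$ for the Euclidean norm and $K\succeq0$ for a symmetric positive semidefinite matrix. The product $m(m-2)(m-4)\cdots$ of positive integers is denoted $m!!$. The letters $c$ and $C$ stand for positive absolute constants, which may change between formulas.

*Proposition 1:* Let $\varepsilon\sim N(0,I_d)$, $K\succeq0$, $v,\phi\in\mathbb R^d$, $z\in\mathbb R$ and $T>0$. Then

$$\mathbb E\exp\left[-\frac{(v+\varepsilon)^\top K(v+\varepsilon)}2-\frac{(z+\phi^\top\varepsilon)^2}{2T}\right]\le\frac{\exp\left[-\frac{z^2}{2(T+|\phi|^2)}\right]}{\sqrt{\det(I+K)\,\big(1+\phi^\top(I+K)^{-1}\phi/T\big)}},$$

with equality if $K=0$.

*Proposition 2:* Let $\xi\sim N(0,I_d)$ and $q=\xi^\top N\xi$, where $0\preceq N\preceq I$ and $\operatorname{tr}N=s$. Let $z=\gamma+\eta^\top\xi$ with $\gamma,\eta$ fixed. Then

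$$s\,\mathbb Ez^2\le\mathbb E[qz^2]\le s\,\mathbb Ez^2+2s|\eta|^2,\qquad \mathbb E[q^2z^2]\le15s^2\,\mathbb Ez^2,\qquad \mathbb E\frac{z^2}{1+q}\le\frac{4\,\mathbb Ez^2}{1+s}.$$

*Proposition 3:* For every integer $p\ge1$ and every $y\ge0$,

$$\sum_{j=0}^\infty\frac{(p+j-1)!}{(2j)!}\,y^j\ge\frac{(2p)!!}{(2p-1)!!}\cdot\frac{y^p}{2p}.$$

The three proofs are given in the Appendix.

## III. SHARP FINITE TIME ERROR BOUNDS

Let $F$ be a known nonzero $d\times d$ matrix and let

$$x_{k+1}=aFx_k+u_k+w_k,\qquad x_0=0, \tag{2}$$

where $a\in\mathbb R$ is unknown and the $w_k$ are independent $N(0,\sigma^2I_d)$ vectors with $\sigma>0$. A *control law* specifies each $u_k$ as a measurable function of $x_0,\dots,x_k$. Any known part of the dynamics can be included in $u_k$. The *scalar case* is $d=1$, $F=1$. The least squares estimate is

$$\widehat a_n=\frac{\sum_{k=1}^n(Fx_k)^\top(x_{k+1}-u_k)}{\sum_{k=1}^n|Fx_k|^2}. \tag{3}$$

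For $\rho>0$, put $\Delta(\rho)=\det(I+\rho^2F^\top F)$ and

$$G=\rho F,\qquad Q=(I+G^\top G)^{-1},\qquad R=GQG^\top,\qquad s=\operatorname{tr}R,\qquad\beta=\frac{\operatorname{tr}(QR)}{s}.$$

The matrix $R$ has the same eigenvalues as $I-Q$. Hence $0\preceq R\preceq I$, $s>0$ and $0<\beta\le1$. Define

$$\Psi_n(\rho)=\frac{\Delta(\rho)^{-n/2}}{\sqrt{1+s}}\left(\frac{1+s}{1+ns}\right)^{\beta/2}.$$

The main result is the following.

*Theorem 4:* There is an absolute constant $C$ such that, for every system (2), every control law, all integers $n,p\ge1$ and all $\rho>0$,

$$\mathbb P\big[|\widehat a_n-a|\ge\rho\big]\le C\,\Psi_n(\rho), \tag{4}$$

$$\mathbb E(\widehat a_n-a)^{2p}\le4p\,\frac{(2p-1)!!}{(2p)!!}\int_0^\infty\lambda^{2p-1}\Delta(\lambda)^{-n/2}\,d\lambda. \tag{5}$$

In the scalar case, these bounds give

$$\mathbb P\big[|\widehat a_n-a|\ge\rho\big]\le C\,(1+\rho^2)^{-n/2}(1+n\rho^2)^{-\frac1{2(1+\rho^2)}}, \tag{6}$$

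$$\mathbb E(\widehat a_n-a)^{2p}\le\frac{2\,(2p-1)!!}{(n-2)(n-4)\cdots(n-2p)}\qquad\text{for }n\ge2p+1. \tag{7}$$

*Remark 1.* By Theorem 7 below, only the constant $C$ can be improved in (4) and (6), even if the estimator is changed. The moment bound (7) is smaller than that of (1) by the factor $(2p)!!/(2p-1)!!>\sqrt{\pi p}$. In particular, the mean square error is at most $2/(n-2)$. For $a=0$ and $u\equiv0$, the variable $\sqrt n\,\widehat a_n$ is asymptotically standard normal. By Fatou's lemma, the factor 2 in (7) therefore cannot be replaced by a number below 1, for any $p$.

*Remark 2.* The power $\beta/2$ depends on how the uncertain term feeds back into its own regressor. If $F^2=0$, then $QG=G$ and we obtain the classical power $1/2$. An example is an unknown gain acting on a delayed and noisy input. In the scalar case, $\beta=1/(1+\rho^2)<1$.

*Remark 3.* Two adjustments were made in quoting [16] as (1). First, the bounds are printed there with $t=n+1$ in place of $n$. The proof gives $n$, and this is necessary, since the error is Cauchy distributed for $n=1$.

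Second, they are stated for all independent sub-Gaussian disturbances. The proof applies Proposition 2 of [16] with a negative parameter, which is valid for Gaussian variables but not for all sub-Gaussian ones. For a counterexample, take $a=0$, $u\equiv0$, $w_k=\pm\delta$ for $k<n$ and $w_n=\pm1$, with independent fair signs and $0<\delta<1$. All variance proxies can be taken as one, yet $|\widehat a_n|\ge1/(n\delta)-1$. Section V gives a bound that does hold for non-Gaussian noise.

In the rest of this section and in the next, we scale the states so that $\sigma=1$, and write $\Delta=\Delta(\rho)$. Fix the control law. Let $\mathbb P_b$ be the distribution of the trajectory when the parameter equals $b$, and let $\mathcal F_k$ be generated by $x_0,\dots,x_k$. For a reference value $b$, define

$$v_k=bFx_k+u_k,\quad\varepsilon_k=x_{k+1}-v_k,\quad\phi_k=Gx_k,\quad S_k=\sum_{i=1}^k\phi_i^\top\varepsilon_i,\quad X=\sum_{k=1}^n|\phi_k|^2.$$

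Under $\mathbb P_b$, the vector $\varepsilon_k$ is standard normal and independent of $\mathcal F_k$. Moreover,

$$\frac{d\mathbb P_{b\pm\rho}}{d\mathbb P_b}=e^{\pm S_n-X/2},\qquad\widehat a_n-b=\frac{\rho S_n}{X}. \tag{8}$$

Both the upper and the lower bound will be obtained from the overlap

$$\Omega_b=\int\min\{d\mathbb P_{b-\rho},d\mathbb P_{b+\rho}\}=\mathbb E_b\,e^{-|S_n|-X/2}.$$

It is convenient to introduce $h=\lceil1/s\rceil$ and $g=hs$. Then $\max\{1,s\}\le g\le1+s$. Consequently $1+n/h=1+ns/g$ lies between $(1+ns)/(1+s)$ and three times that number, so

$$\frac{\Psi_n(\rho)}{\sqrt3}\le\Delta^{-n/2}g^{-1/2}(1+n/h)^{-\beta/2}\le\sqrt2\,\Psi_n(\rho). \tag{9}$$

We need two lemmas. Like Lemma 5 of [16], the first integrates out one disturbance at a time. It also carries a Gaussian weight in $S_k$, whose variance $T_k$ is a budget for the excitation still to come.

*Lemma 5:* Let $K_1,\dots,K_n\succeq0$ be fixed matrices and put $K_{n+1}=0$. Let $T_1,\dots,T_n$ be real random variables such that $T_k$ is $\mathcal F_k$-measurable and $T_k+|\phi_k|^2\le T_{k-1}$ for $k\ge2$. Define

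$$A_k=\det(I+K_k)^{1/2}e^{-x_k^\top K_kx_k/2},\qquad B_k=1+\frac{\phi_k^\top(I+K_{k+1})^{-1}\phi_k}{T_k}.$$

Then, for every $z\in\mathbb R$,

$$\mathbb E_b\left[e^{-(S_n-z)^2/(2T_n)}\prod_{k=1}^nA_k\sqrt{B_k}\ ;\ T_n>0\right]\le1.$$

*Proof.* Put $A_{n+1}=1$ and $Z_0=A_1$. For $1\le k\le n$, let

$$Z_k=e^{-(S_k-z)^2/(2T_k)}\prod_{i=1}^{k+1}A_i\prod_{i=1}^k\sqrt{B_i}$$

if $T_k>0$, and $Z_k=0$ otherwise. Note that $T_k>0$ implies $T_i>0$ for $i\le k$. On this event, Proposition 1 gives

$$\mathbb E_b\left[A_{k+1}\sqrt{B_k}\,e^{-(S_k-z)^2/(2T_k)}\,\Big|\,\mathcal F_k\right]\le\exp\left[-\frac{(S_{k-1}-z)^2}{2(T_k+|\phi_k|^2)}\right].$$

The right side is at most $e^{-(S_{k-1}-z)^2/(2T_{k-1})}$ for $k\ge2$, and at most one for $k=1$. Hence $\mathbb E_bZ_n\le\dots\le\mathbb E_bZ_0$. Finally, $\mathbb E_bZ_0\le1$ by Proposition 1 with $\phi=0$ and $z=0$. □

*Lemma 6:* For every $b$ and every control law, $\Omega_b\le C\,\Psi_n(\rho)$.

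*Proof.* We classify the trajectories by the length of the final time window in which the excitation is atypical, and apply Lemma 5 to each class.

*Step 1: The classes.* For $j\ge0$, let $W_j$ consist of the last $\min\{n,hj^5\}$ elements of $\{1,\dots,n\}$. We call $W_j\setminus W_{j-1}$ *block $j$*. Thus time passes through the blocks in decreasing order. For $M\in\{I,Q\}$, put

$$D_j(M)=\sum_{k\in W_j}\big(\phi_k^\top M\phi_k-\operatorname{tr}(MR)\big).$$

Call an index $j\ge1$ *bad* if $|D_j(M)|>gj^3/2$ for at least one of the two matrices $M$. Since $W_j$ is constant for large $j$, only finitely many indices are bad. The sample space is therefore covered by the following events:

- For $\ell=0$, the event that no index is bad.
- For each $\ell\ge1$, each $M\in\{I,Q\}$ and each sign $\omega=\pm1$, the event that $\ell$ is the largest bad index and $\omega D_\ell(M)>g\ell^3/2$.

Fix one of these events, $E$. From now on $\ell$, $M$ and $\omega$ are deterministic.

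*Step 2: The matrices $K_k$.* For $k\in\{1,\dots,n\}\setminus W_\ell$, let $K_k=G^\top G$. For $k\in W_\ell$, let

$$K_k=G^\top(I-\theta M)G\succeq0,\qquad\theta=\frac{\omega}{4\ell^2}.$$

In the latter case, $\det(I+K_k)=\Delta\det(I-\theta MR)$. The eigenvalues of $MR$ are those of $R^{1/2}MR^{1/2}$. They lie in $[0,1]$ and have sum at most $s$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$,

$$\log\det(I-\theta MR)\ge-\theta\operatorname{tr}(MR)-\theta^2s.$$

Using $s|W_\ell|\le g\ell^5$, we get on $E$

$$\prod_{k=1}^nA_k\ge\Delta^{n/2}e^{-X/2}\exp\left[\frac{\theta D_\ell(M)}2-\frac{\theta^2g\ell^5}2\right]\ge\Delta^{n/2}e^{-X/2}e^{g\ell/32}. \tag{10}$$

For $\ell=0$, the window $W_\ell$ is empty and the two outer expressions in (10) are equal.

*Step 3: The budgets $T_k$.* Let $\tau_j=g(j+1)^5$. Let $j(k)$ be the larger of $\ell+1$ and the number of the block containing $k$. Starting from $T_0'=\infty$, define

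$$T_k'=\min\{T_{k-1}',\tau_{j(k)}\}-|\phi_k|^2.$$

Take $T_k=T_k'$ for $k<n$ and $T_n=\min\{T_n',1\}$. These variables satisfy the assumptions of Lemma 5 on the whole sample space.

On $E$, no index $j\ge\ell+1$ is bad. For $j\ge\ell+2$, it follows that

$$\sum_{k\in\text{block }j}|\phi_k|^2\le g\big(j^5-(j-1)^5+j^3\big)\le\tau_j-\tau_{j-1},$$

because $(j+1)^5-2j^5+(j-1)^5=20j^3+10j$. Hence a budget that is at least $\tau_j$ on entering block $j$ is at least $\tau_{j-1}$ on leaving it. By induction, the budget is at least $\tau_{\ell+1}$ on entering $W_{\ell+1}$. Therefore

$$T_n'\ge g\big((\ell+2)^5-(\ell+1)^5-(\ell+1)^3\big)\ge1.$$

So on $E$ we have $T_n=1$, all $T_k$ are positive and all $B_k\ge1$.

*Step 4: The factors $B_k$.* All estimates in this step are on $E$. Let $L=\lfloor(n/h)^{1/5}\rfloor$ and consider $\ell+2\le j\le L$. Block $j$ then has exactly $h(j^5-(j-1)^5)$ elements, and it precedes the nonempty block $\ell+1$. For $k$ in block $j$, we thus have $(I+K_{k+1})^{-1}=Q$ and $T_k\le\tau_j$. The product of the $B_k$ over this block is at least $1+y_j$, where

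$$y_j=\frac1{\tau_j}\sum_{k\in\text{block }j}\phi_k^\top Q\phi_k\ge\frac{5\beta(j-1)^4-j^3}{(j+1)^5}\ge\frac{5\beta}j\Big(1-\frac1j\Big)^9-\frac1{j^2}\ge\frac{5\beta}j-\frac{46}{j^2}.$$

On $y\ge0$, the function $\log(1+y)$ is increasing, has slope at most one, and is at least $y-y^2/2$. Since $y_j\ge0$, this gives $\log(1+y_j)\ge5\beta/j-60/j^2$. Summing over $j$ and using $(L+1)^5\ge(1+n/h)/2$, we obtain

$$\prod_{k=1}^{n-1}B_k\ge e^{-60}\left(\frac{L+1}{\ell+2}\right)^{5\beta}\ge\frac{c\,(1+n/h)^\beta}{(\ell+2)^5}. \tag{11}$$

This also holds if $L<\ell+2$, since the middle expression is then less than one.

The last factor is $B_n=1+|\phi_n|^2$. We claim that

$$e^{g\ell/32}\sqrt{B_n}\ge\sqrt{g/32}\;e^{\ell/64}. \tag{12}$$

For $\ell\ge1$, this follows from $g\ell\ge(g+\ell)/2$ and $e^{g/32}\ge g/32$. For $\ell=0$ and $s<1$, it follows from $g\le2$. For $\ell=0$ and $s\ge1$, we have $h=1$, $g=s$ and $W_1=\{n\}$. The index 1 is not bad, so $|\phi_n|^2\ge g/2$, and (12) holds again.

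*Step 5: Summation.* Inserting (10)–(12) in Lemma 5 gives, for every $z$,

$$\mathbb E_b\big[e^{-X/2-(S_n-z)^2/2};E\big]\le C\,\Delta^{-n/2}g^{-1/2}(1+n/h)^{-\beta/2}\,(\ell+2)^{5/2}e^{-\ell/64}.$$

There are at most four events for each $\ell$, and the series in $\ell$ converges. By (9),

$$\mathbb E_b\,e^{-X/2-(S_n-z)^2/2}\le C\,\Psi_n(\rho).$$

The lemma now follows from $e^{-|S|}\le e\sum_{z\in\mathbb Z}e^{-|z|}e^{-(S-z)^2/2}$, which is verified by keeping only the integer $z$ nearest to $S$. □

*Proof of Theorem 4.* With $b=a+\rho$, the identities (8) give

$$\mathbb P_a\big[\widehat a_n\ge a+\rho\big]=\mathbb E_b\big[e^{-S_n-X/2};S_n\ge0\big]\le\Omega_{a+\rho}.$$

In the same way, $\mathbb P_a[\widehat a_n\le a-\rho]\le\Omega_{a-\rho}$. Hence Lemma 6 proves (4).

For the moments we use the method of mixtures [10]. Write $\widehat a_n-a=Y/V$, where $Y=\sum_{k=1}^n(Fx_k)^\top w_k$ and $V=\sum_{k=1}^n|Fx_k|^2$. For real $\lambda$, a change of measure and $n$ applications of Proposition 1 with $\phi=0$, $z=0$ give

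$$\mathbb E_a\,e^{\lambda Y-\lambda^2V}=\mathbb E_{a+\lambda}\,e^{-\lambda^2V/2}\le\Delta(\lambda)^{-n/2}. \tag{13}$$

In the scalar case this is Lemma 5 of [16]. Termwise integration and Proposition 3 yield

$$\int_0^\infty\lambda^{2p-1}\cosh(\lambda Y)e^{-\lambda^2V}d\lambda=\frac1{2V^p}\sum_{j=0}^\infty\frac{(p+j-1)!}{(2j)!}\left(\frac{Y^2}V\right)^j\ge\frac{(2p)!!}{4p\,(2p-1)!!}\left(\frac YV\right)^{2p}.$$

Taking expectations and applying (13) at $\pm\lambda$ proves (5).

In the scalar case, $\Delta=1+\rho^2$, $s=\rho^2/\Delta<1$ and $\beta=1/\Delta$. Also $(1+n\rho^2)/\Delta\le1+ns\le1+n\rho^2$ and $\Delta^{1/\Delta}<2$. So $\Psi_n(\rho)$ is within a factor $\sqrt2$ of the expression multiplying $C$ in (6). The integral in (5) is a beta integral, equal to $2^{p-1}(p-1)!/[(n-2)\cdots(n-2p)]$, which gives (7). □

## IV. A MATCHING LOWER BOUND FOR ALL ESTIMATORS

Fix $b$, $n$ and $\rho$, and put $t_k=n-k+15h$. Consider the control law

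$$u_0=0,\qquad u_k=-bFx_k+v_k,\qquad v_k=\frac{S_{k-1}}{s\,t_k}\,\phi_k\quad(1\le k\le n). \tag{14}$$

It is causal, since $S_{k-1}$ is determined by $x_0,\dots,x_k$. It gives $S_0=0$ and

$$S_k=\left(1-\frac{|\phi_k|^2}{s\,t_k}\right)S_{k-1}+\phi_k^\top x_{k+1}. \tag{15}$$

The feedback imitates the drift of a Brownian bridge. It pulls $S_n$ towards zero and hence, by (8), the final estimate towards $b$.

*Theorem 7:* There is an absolute constant $c>0$ such that, for all $d,F,b,n,\rho$, under the control law (14), every estimate $\widetilde a$ based on $x_0,\dots,x_{n+1}$ satisfies

$$\max_{a\in\{b-\rho,\,b+\rho\}}\mathbb P_a\big[|\widetilde a-a|\ge\rho\big]\ge c\,\Psi_n(\rho).$$

*Remark 4.* The estimate $\widetilde a$ may use $b$, $\rho$, the noise level and the control law. Least squares uses none of these. By Theorem 4, it nevertheless attains the minimax error probability within an absolute factor, at all levels $\rho$ simultaneously.

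*Proof of Theorem 7.* The sum of the two error probabilities is at least

$$\mathbb P_{b-\rho}[\widetilde a\ge b]+\mathbb P_{b+\rho}[\widetilde a<b]\ge\Omega_b.$$

It is therefore enough to bound $\Omega_b$ from below. Using $|S_n|\le(1+S_n^2)/2$ and the equality case of Proposition 1,

$$\Omega_b\ge\mathbb E_b\,e^{-X/2-U/2},\qquad U=1+\log(1+|\phi_n|^2)+\frac{S_{n-1}^2}{1+|\phi_n|^2}.$$

The right side involves only $x_1,\dots,x_n$. Let $\widetilde{\mathbb E}$ denote expectation when these vectors are instead independent $N(0,Q)$, with $v_k$ and $S_k$ still given by (14) and (15). Comparing densities gives

$$\mathbb E_b\,e^{-X/2-U/2}=\Delta^{-n/2}\,\widetilde{\mathbb E}\exp\left[\sum_{k=1}^{n-1}\Big(v_k^\top x_{k+1}-\frac{|v_k|^2}2\Big)-\frac U2\right].$$

The variables $v_k$ and $S_k$ are polynomials in the states, so they have finite moments, and $\widetilde{\mathbb E}\,v_k^\top x_{k+1}=0$. By Jensen's inequality,

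$$\Omega_b\ge\Delta^{-n/2}\exp\left[-\frac12\sum_{k=1}^{n-1}\widetilde{\mathbb E}|v_k|^2-\frac12\widetilde{\mathbb E}U\right]. \tag{16}$$

To estimate these expectations, condition on $x_1,\dots,x_{k-1}$ and write $x_k=Q^{1/2}\xi$. Then $|\phi_k|^2=\xi^\top(I-Q)\xi$, with $\operatorname{tr}(I-Q)=s$. By (15), $S_{k-1}=\gamma+\eta^\top\xi$, where $\gamma$ and $\eta=Q^{1/2}\phi_{k-1}$ are fixed by the conditioning. Thus Proposition 2 applies with $q=|\phi_k|^2$ and $z=S_{k-1}$. Note also that $\phi_0=0$ and $\widetilde{\mathbb E}\,\phi_k^\top Q\phi_k=\beta s$ for $k\ge1$.

Let $m_k=\widetilde{\mathbb E}S_k^2$. When (15) is squared, the cross term has mean zero, so

$$m_k\le\left(1-\frac2{t_k}+\frac{15}{t_k^2}\right)m_{k-1}+\beta s,\qquad1\le k\le n-1.$$

For $t\ge15$,

$$\left(1-\frac2t+\frac{15}{t^2}\right)(t+15)+1=t+14-\frac{15}t+\frac{225}{t^2}\le t+14.$$

Since $m_0=0$ and $t_{k+1}=t_k-1$, induction gives $m_{k-1}\le\beta s(t_k+15)$ for $1\le k\le n$. Another use of Proposition 2 shows that

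$$\widetilde{\mathbb E}|v_k|^2\le\frac{s\,m_{k-1}+2\beta s^2}{s^2t_k^2}\le\frac\beta{t_k}+\frac{17}{t_k^2}.$$

For $1\le k\le n-1$, the numbers $t_k$ run through $15h+1,\dots,15h+n-1$. Hence

$$\sum_{k=1}^{n-1}\widetilde{\mathbb E}|v_k|^2\le\beta\log(1+n/h)+2.$$

Finally, $m_{n-1}\le30g\le30(1+s)$. Concavity of the logarithm and the last part of Proposition 2 give

$$\widetilde{\mathbb E}U\le1+\log(1+s)+\frac{4m_{n-1}}{1+s}\le\log(1+s)+121.$$

Now (16) yields $\Omega_b\ge e^{-62}\Delta^{-n/2}(1+s)^{-1/2}(1+n/h)^{-\beta/2}$. Since $1+s\le2g$, the theorem follows from (9). □

## V. A BOUND FOR UNKNOWN NOISE DISTRIBUTIONS

Remark 3 shows that light tails alone do not give concentration. Identically distributed symmetric disturbances do, if the estimator is changed. Return to the scalar case. For $n\ge3$ and $j=1,\dots,\lfloor n/3\rfloor$, put $k=3j-1$ and

$$r_j=\frac{\operatorname{sgn}(x_k)(x_{k+1}-u_k)+\operatorname{sgn}(x_{k+1})(x_{k+2}-u_{k+1})}{|x_k|+|x_{k+1}|}.$$

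Let $\bar a_n$ be a median of the $r_j$. This construction combines the median of ratios [14], pairwise averaging [13] and sign instruments [19].

*Theorem 8:* Let the $w_k$ be i.i.d., with a distribution that is symmetric about zero and has no atoms. Then, for every $a$, every control law and $0<\rho\le1$,

$$\mathbb P\big[|\bar a_n-a|\ge\rho\big]\le2\exp\left(-\lfloor n/3\rfloor\rho^2/648\right).$$

*Proof.* The states $x_1,x_2,\dots$ are almost surely nonzero. Fix $j$ and let $k=3j-1$. Put $\zeta=\operatorname{sgn}(x_k)w_k$ and $\zeta'=\operatorname{sgn}(x_{k+1})w_{k+1}$. By symmetry, these are independent copies of $w_0$, conditionally on $\mathcal F_k$. The event $r_j\ge a+\rho$ implies $\zeta+\zeta'\ge\rho|x_k|$, so

$$\mathbb P[r_j\ge a+\rho\mid\mathcal F_k]\le\tfrac12-\tfrac12\,\mathbb P\big[|\zeta+\zeta'|<\rho|x_k|\ \big|\ \mathcal F_k\big].$$

Let $H$ be the distribution function of $|w_0|$. Divide $[-|x_k|,|x_k|)$ into $\lceil2/\rho\rceil\le3/\rho$ equal half-open intervals. By the Cauchy–Schwarz inequality, $\zeta$ and $-\zeta'$ fall in the same interval with conditional probability at least $\rho H(|x_k|)^2/3$. In that case $|\zeta+\zeta'|<\rho|x_k|$.

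Next, $x_k=z+w_{k-1}$, where $z$ is $\mathcal F_{k-1}$-measurable. Since $\max\{|z+w|,|z-w|\}\ge|w|$ and $H(|w_0|)$ is uniformly distributed,

$$\mathbb E\big[H(|x_k|)^2\mid\mathcal F_{k-1}\big]\ge\tfrac12\,\mathbb EH(|w_0|)^2=\tfrac16.$$

Thus $\mathbb P[r_j\ge a+\rho\mid\mathcal F_{3j-2}]\le1/2-\rho/36$, while $r_1,\dots,r_{j-1}$ are $\mathcal F_{3j-2}$-measurable.

If $\bar a_n\ge a+\rho$, then at least half of the events $r_j\ge a+\rho$ occur. By the Azuma–Hoeffding inequality for indicator variables, this has probability at most $\exp(-2\lfloor n/3\rfloor(\rho/36)^2)$. The lower tail is bounded in the same way. □

## VI. CONCLUSIONS AND EXTENSIONS

For Gaussian systems with one unknown parameter, $\Psi_n(\rho)$ is the exact order of the error probability under the least favourable feedback. This holds both for least squares and for the best possible estimator, uniformly in the horizon, the error level and the state dimension. The results also give the order of the worst case error in deciding between two given state matrices $A_0$ and $A_1$. For this, take $F=A_1-A_0$ and $b=\rho=1/2$, and include $A_0x_k$ in $u_k$.

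The constants produced by the proofs of (4) and Theorem 7 are far apart, so (1) remains the better numerical tail bound for moderate $n\rho^2$. The moment bound (7), on the other hand, is smaller for every admissible $n$ and $p$. We have not determined the best constants, nor whether the ratio of the worst case probability to $\Psi_n(\rho)$ converges as $n\to\infty$.

## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 2011.

[2] S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Annals of Applied Probability*, 26, 2016.

[3] K. J. Åström and B. Wittenmark. On self-tuning regulators. *Automatica*, 9:185–199, 1973.

[4] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

[5] B. Bercu. An exponential inequality for autoregressive processes in adaptive tracking. *Journal of Systems Science and Complexity*, 20, 2007.

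[6] B. Bercu, F. Gamboa, and M. Lavielle. Sharp large deviations for Gaussian quadratic forms with applications. *ESAIM: Probability and Statistics*, 4, 2000.

[7] B. Bercu, F. Gamboa, and A. Rouault. Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Processes and their Applications*, 71:75–90, 1997.

[8] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18:1848–1869, 2008.

[9] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. *arXiv:2605.01628*, 2026.

[10] V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.

[11] R. A. González and C. R. Rojas. Finite sample deviation and variance bounds for first order autoregressive processes. *Proceedings of ICASSP*, 2020.

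[12] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. *Electronic Communications in Probability*, 19, 2014.

[13] J. L. Hodges and E. L. Lehmann. Estimates of location based on rank tests. *Annals of Mathematical Statistics*, 34, 1963.

[14] L. Hurwicz. Least-squares bias in time series. In *Statistical Inference in Dynamic Economic Models*. Wiley, 1950.

[15] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

[16] A. Rantzer. Concentration bounds for single parameter adaptive control. *Proceedings of the American Control Conference*, pages 1862–1866, 2018.

[17] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *International Conference on Machine Learning*, 2019.

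[18] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *Conference on Learning Theory*, 2018.

[19] B. S. So and D. W. Shin. Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory*, 15, 1999.

[20] Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. *arXiv:2604.21270*, 2026.

## APPENDIX: PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* The expectation equals $(2\pi)^{-d/2}\int e^{-f(\varepsilon)/2}d\varepsilon$, where

$$f(\varepsilon)=|\varepsilon|^2+(v+\varepsilon)^\top K(v+\varepsilon)+(z+\phi^\top\varepsilon)^2/T.$$

Since $f$ is quadratic, this is $\det(I+K+\phi\phi^\top/T)^{-1/2}e^{-(\min f)/2}$. The determinant equals $\det(I+K)(1+\phi^\top(I+K)^{-1}\phi/T)$. Dropping the middle term of $f$ and minimizing gives $\min f\ge z^2/(T+|\phi|^2)$, with equality if $K=0$. □

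*Proof of Proposition 2.* After a rotation, $q=\sum_i\nu_i\xi_i^2$, with $0\le\nu_i\le1$ and $\sum_i\nu_i=s$. For each function $f$ occurring in the statement, symmetry under sign changes gives

$$\mathbb E[f(q)z^2]=\gamma^2\,\mathbb Ef(q)+\sum_i\eta_i^2\,\mathbb E[f(q)\xi_i^2].$$

The first claim follows from $\mathbb Eq=s$, $\mathbb E[q\xi_i^2]=s+2\nu_i$ and $\nu_i\le s$. The second follows from $\mathbb E[\xi_j^2\xi_l^2]\le3$ and $\mathbb E[\xi_i^2\xi_j^2\xi_l^2]\le15$.

For the third, let $\theta\ge0$. Since $1+2\theta\nu_j\ge(1+2\theta)^{\nu_j}$,

$$\mathbb E[\xi_i^2e^{-\theta q}]=\frac{\mathbb Ee^{-\theta q}}{1+2\theta\nu_i}\le\mathbb Ee^{-\theta q}=\prod_j(1+2\theta\nu_j)^{-1/2}\le(1+2\theta)^{-s/2}.$$

Hence $\mathbb E[z^2/(1+q)]\le\mathbb Ez^2\int_0^\infty e^{-\theta}(1+2\theta)^{-s/2}d\theta$. For $s\le3$, the integral is at most $1\le4/(1+s)$. For $s>3$, it is at most $1/(s-2)\le4/(1+s)$. □

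*Proof of Proposition 3.* Let $\kappa_j=(p+j-1)!/(2j)!$, so that $\kappa_p=1/(2p)$. For $0\le i<p$, put $m=2p-2i\ge2$. Then

$$\frac{\kappa_{p+i+1}\kappa_{p-i-1}}{\kappa_{p+i}\kappa_{p-i}}=\frac{(2p+i)(m-1)m}{(2p-i-1)(2p+2i+1)(2p+2i+2)}\ge\left(\frac{p-i}{p+i+1}\right)^2,$$

because $(2p+i)(m-1)-(2p-i-1)m=i(2m-3)\ge0$. By induction,

$$\sqrt{\kappa_{p+i}\kappa_{p-i}}\ge\kappa_p\binom{2p}{p+i}\Big/\binom{2p}p,\qquad0\le i\le p.$$

Pair the terms with indices $p+i$ and $p-i$, and bound each pair below by twice its geometric mean. This gives

$$\sum_{j=0}^{2p}\kappa_jy^j\ge\kappa_py^p\sum_{i=-p}^p\binom{2p}{p+i}\Big/\binom{2p}p=\frac{y^p}{2p}\cdot\frac{4^p}{\binom{2p}p}=\frac{y^p}{2p}\cdot\frac{(2p)!!}{(2p-1)!!}.$$

The remaining terms of the series are nonnegative. □
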